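\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,algorithm,algorithmic,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Price of Subquadratic Memory in\\ Federated and Streaming Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods such as \textit{FedBuff} keep a small state on the server, and their guarantees deteriorate with poor conditioning and staleness. We show that this is unavoidable for every algorithm, even for linear regression with i.i.d.\ Gaussian data. Consider dimension $d$, condition number $\kappa$, and label noise polynomially small in $\kappa$. For every $\delta>0$ there is a constant $C$ such that any learner with $d^2/\kappa^{C}$ bits of memory needs $d\kappa^{1/2-\delta}$ samples to reach constant accuracy, whereas $2d+1$ samples suffice with unrestricted memory. This proves, for such noise, the polynomial dependence on $\kappa$ conjectured by Sharan, Sidford, and Valiant. We also show that clients who work in parallel on fresh data need $\kappa^{1/2-\delta}$ rounds unless they upload $d^2/\kappa^C$ bits, and that under buffered aggregation a staleness of $\tau$ multiplies the number of server updates by $\tau+1$. Accelerated stochastic gradient descent attains all three bounds up to $\cO(\kappa^{\delta})$.
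\end{abstract}

\section{Introduction}\label{sec:intro}

In cross-device federated learning (FL), a model is trained by many clients, each of which contributes a little data and then leaves~\cite{mcmahan}. \textit{FedBuff}~\cite{nguyen} lets these clients work asynchronously while the server stores only a model and a buffer of summed updates. Toghani and Uribe~\cite{toghani} proved that it converges without a bound on the gradient norm, with a rate that depends on smoothness, variance, heterogeneity, and delay, and they left its communication complexity open. Analyses of this kind describe one algorithm. They do not tell us whether a cleverer use of the same memory and messages would be much faster.

The question is already open for linear regression with homogeneous clients. With nearly exact labels, least squares recovers a $d$-dimensional model from $\cO(d)$ samples, but it stores about $d^2$ numbers. Accelerated stochastic gradient descent (SGD) stores $\cO(d)$ numbers and uses about $d\sqrt{\kappa}$ samples, where $\kappa$ is the condition number of the features~\cite{jain,vaswani}. One would like a method with the sample complexity of the former and a memory well below $d^2$.

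Most lower bounds that involve $\kappa$ restrict the form of the algorithm. Arjevani and Shamir~\cite{arjevani} proved that $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds are needed under a linear-span assumption. They asked for multi-round bounds without such an assumption, and noted that their instances do not arise from randomly partitioned data. Bounds for matrix-vector queries~\cite{braverman,derezinski} do not cover a client that computes freely on its raw samples. The unconditional bounds of~\cite{tsitsiklis,korhonen} count bits, but they do not grow with $\kappa$.

A separate line of work, which includes the theorem of Raz on parity learning~\cite{raz}, restricts only the memory. It has produced lower bounds for regression on adversarial streams~\cite{dagan} and for nonsmooth convex optimization with a first-order oracle~\cite{marsden}. For i.i.d.\ isotropic Gaussian regression, Sharan, Sidford, and Valiant~\cite{sharan} showed that subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ samples, and a recent preprint~\cite{openai} improves this to $\Omega(d\log(1/\epsilon))$. The authors of~\cite{sharan} conjectured that, on ill-conditioned data, subquadratic memory forces the number of samples to grow polynomially with $\kappa$.

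\begin{table*}[t]
\caption{Lower bounds for quadratic objectives. Here $\kappa$ is the condition number of the Hessian, $\epsilon$ is the accuracy, $n$ is the number of clients, and $\delta>0$ is arbitrary. The sample bounds assume subquadratic memory.}\label{tab:comparison}
\centering
\begin{tabular}{lcccl}
\toprule
\bf Reference & \bf No span or oracle restriction & \bf I.i.d.\ data & \bf Grows with $\kappa$ & \bf Lower bound\\
\midrule
Arjevani \& Shamir~\cite{arjevani} & \xmark & \xmark & \cmark & $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds\\
Derezi\'nski et al.~\cite{derezinski} & \xmark & \xmark & \cmark & $\Omega(\sqrt\kappa\log(1/\epsilon))$ queries\\
Korhonen \& Alistarh~\cite{korhonen} & \cmark & \xmark & \xmark & $\Omega(nd\log(d/(n\epsilon)))$ bits\\
Sharan et al.~\cite{sharan} & \cmark & \cmark & \xmark & $\Omega(d\log\log(1/\epsilon))$ samples\\
OpenAI~\cite{openai} & \cmark & \cmark & \xmark & $\Omega(d\log(1/\epsilon))$ samples\\
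\midrule
This work & \cmark & \cmark & \cmark & $d\kappa^{1/2-\delta}$ samples, $\kappa^{1/2-\delta}$ rounds\\
\bottomrule
\end{tabular}
\end{table*}

We prove this conjecture for polynomially small label noise and memory up to $d^2/\mathrm{poly}(\kappa)$, with the optimal exponent of $\kappa$. The result follows from a lower bound on the number of rounds of an arbitrary federated protocol, which also determines the cost of staleness in buffered aggregation. Table~\ref{tab:comparison} places these bounds next to the closest earlier ones. We know of no earlier proof that subquadratic memory costs a polynomial factor in samples for i.i.d.\ linear regression with polynomially bounded conditioning and precision.

Section~\ref{sec:setup} describes the model and states the results. Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Setup, Algorithms, \& Main Results}\label{sec:setup}

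We first define the learning problem and the admissible algorithms, and then state our results.

\noindent\textbf{$\diamond$ Problem Setup}: All clients draw independent samples $(a,y)\in\bbR^d\times\bbR$ from one distribution and seek the minimizer $w^\star$ of
\begin{equation}\label{eq:objective}
f(w)=\tfrac12\,\E\big(\langle a,w\rangle-y\big)^2 .
\end{equation}

\begin{assumption}[Gaussian Data]\label{as:data}
We have $a\sim\mathcal N(0,\Sigma)$ and $y=\langle a,w^\star\rangle+\eta$, where $\eta\sim\mathcal N(0,\nu^2)$ is independent of $a$, and
\[
\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|w^\star\|\le1,\qquad \nu\le\kappa^{-q}.
\]
\end{assumption}

The parameters $d$, $\kappa$, and $q\ge1$ are known, while $\Sigma$, $w^\star$, and $\nu$ are not. An algorithm with output $\hat w$ is \emph{successful} if
\begin{equation}\label{eq:success}
\E\|\hat w-w^\star\|^2\le\tfrac12
\end{equation}
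on every such instance. This is a weak demand, since $\hat w=0$ has error at most $1$. It is implied by the stationarity guarantee $\E\|\nabla f(\hat w)\|^2\le1/(2\kappa^2)$.

\noindent\textbf{$\diamond$ Algorithms}: Let $m=\lfloor d/500\rfloor$. We consider three classes of algorithms. All of them may use unlimited computation and a shared random string. The schedule may depend on this string, but not on the data.

\begin{enumerate}
\item \textbf{Federated protocols}: There are $n$ clients, and client $i$ takes part once, in round $r_i\in[R]$, as in Algorithm~\ref{alg:protocol}. A device that returns with fresh samples counts as a new client. The messages have prescribed lengths, and their total length is the \emph{size} of the protocol.
\item \textbf{Streaming algorithms}: The algorithm reads $N$ samples one at a time and keeps $s$ bits between samples. Its output is a function of the final state.
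\item \textbf{Buffered protocols with staleness $\tau$}: There are $T$ buffers of arbitrary sizes. A client in buffer $t$ computes an element of a finite abelian group of order at most $2^s$. It uses at most $m$ fresh samples and the sums of the buffers up to $t-\tau-1$. The server learns only the sum of each buffer. FedBuff with finite-precision updates and at most $m$ samples per update has this form when all delays are at least $\tau$.
\end{enumerate}

\begin{algorithm}[t]
\caption{A general federated protocol}\label{alg:protocol}
\begin{algorithmic}[1]
\FOR{$r=1$ to $R$}
\FORALL{clients $i$ with $r_i=r$, in parallel}
\STATE read all messages from rounds $1,\dots,r-1$
\STATE draw at most $m$ fresh samples
\STATE upload any function of these messages and samples
\ENDFOR
\ENDFOR
\STATE output any function $\hat w$ of all the messages
\end{algorithmic}
\end{algorithm}

Some limit of order $d$ on the local sample size is necessary, because one client with $2d+1$ samples can solve the problem alone.

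\noindent\textbf{$\diamond$ Main Results}: In the next three statements, $\delta\in(0,1/2)$ and $q\ge1$ are arbitrary. Each statement asserts that there are constants $C$ and $\kappa_0$, depending only on $(\delta,q)$, for which its conclusion holds whenever
\begin{equation}\label{eq:regime}
\kappa\ge\kappa_0\qquad\text{and}\qquad 1\le s\le d^2/\kappa^{C}.
\end{equation}

\begin{theorem}[Rounds]\label{thm:rounds}
Every successful federated protocol of size $s$ with $n\le\kappa^q$ clients has $R>\kappa^{1/2-\delta}$ rounds.
\end{theorem}

\begin{theorem}[Memory and Samples]\label{thm:memory}
Every successful streaming algorithm with $s$ bits of memory reads $N\ge d\kappa^{1/2-\delta}$ samples.
\end{theorem}

\begin{corollary}[Staleness]\label{cor:buffer}
Every successful buffered protocol with $s$-bit sums, staleness $\tau\le\kappa^q$, and at most $d\kappa^q$ samples in total has $T>(\tau+1)\lfloor\kappa^{1/2-\delta}\rfloor$ buffers.
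\end{corollary}

The matching upper bounds are known in substance~\cite{jain,vaswani}. We include a proof in our normalization.

\begin{proposition}\label{prop:upper}
Let $\kappa$ exceed an absolute constant. Least squares is successful with $2d+1$ samples. Accelerated SGD is successful as a streaming algorithm with $\cO(d\log(d\kappa))$ bits and $\cO(d\sqrt\kappa)$ samples. For $d\ge500$, it is also successful as a federated protocol with $\cO(\sqrt\kappa)$ rounds, one client per round, and $\cO(d\log(d\kappa))$ bits per message.
\end{proposition}

\begin{remark}
Fix $\theta\in(0,1)$ and take $\kappa=d^{\theta/C}$ in Theorem~\ref{thm:memory}. For large $d$, memory $d^{2-\theta}$ then forces $d^{1+c}$ samples, where $c=c(\theta)>0$. On this class of problems, raising the memory from nearly linear to $d^{2-\theta}$ saves at most a factor $\cO(\kappa^\delta)$ in samples. In particular, this applies to sketched, low-rank, and limited-memory preconditioners.
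\end{remark}

\begin{remark}\label{rem:limits}
The hard instances have noise $\nu=\kappa^{-\Theta(q)}$, and the proof gives $C=q\,e^{\cO(1/\delta)}$. We do not cover exact labels or the exponentially small noise allowed in~\cite{sharan}. We also do not cover memory between $d^2/\kappa^C$ and $d^2$ with the full exponent $1/2-\delta$.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}

The solution of our hard instance is essentially a combination of the vectors $U^Lz$, where $U$ is a hidden unitary matrix and $L$ is of order $\sqrt\kappa$. We show that $\hat w$ is almost uncorrelated with each of them. Integration by parts attributes any chosen factor of $U^L$ to a client. A term is small if a later factor is attributed to an earlier client, or if one client is responsible for many consecutive factors. When $L$ is much larger than $R$, one of these events must occur. However, every attribution costs a polynomial factor, so attributing all factors would give a useless bound. The main step is to choose the attributions adaptively, so that a constant fraction of them yield a gain.

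Two ingredients are borrowed. Lemma~\ref{lem:expand} is a version of the Schwinger--Dyson equation for the unitary group~\cite{collins}. Bounding a multilinear statistic of a one-way message by a moment inequality, as in~\eqref{eq:level}, follows the analysis of hidden matching problems~\cite{gavinsky,verbin}.

Throughout, $k=\lfloor d/2\rfloor$, so $m\le k/200$, and $c$ denotes absolute constants. We identify $\bbR^{2k}$ with $\bbC^k$ under the inner product $\re(u^*v)$. If $d$ is odd, we append an independent standard normal feature with coefficient zero and regard it as part of the random string. We use three standard facts.

\begin{itemize}
\item[(F1)] If $U$ is Haar distributed on the unitary group $\mathbb U(k)$ and the real function $\varphi$ is $K$-Lipschitz in the Frobenius norm, then $\Pr[\varphi(U)\ge\E\varphi+t]\le e^{-kt^2/(12K^2)}$ \cite[Cor.~17]{meckes}.
\item[(F2)] A standard complex Gaussian $k\times m$ matrix $Z$ satisfies $\Pr[\|Z\|>2\sqrt k+t]\le e^{-k/5-t^2}$ for $t\ge0$. This follows from $\E\|Z\|\le\sqrt2(\sqrt k+\sqrt m)$ and Gaussian concentration. Hence $\|Z\|$ has $L^p$ norm at most $c\sqrt k$ for $p\le k$.
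\item[(F3)] For a fixed orthogonal projection $\Pi$ of rank $m$, we have $\Pr[\|\Pi U\Pi\|>1/2]\le2e^{-k/50}$. Indeed, $\Pr[|u^*Uv|\ge1/4]=(15/16)^{k-1}$ for unit vectors $u,v$. A union bound over the at most $9^{4m}$ pairs from a $1/4$-net of the unit sphere of the range of $\Pi$ gives the claim.
\end{itemize}

\noindent\textbf{$\diamond$ The Hard Instance}: Let $U$ be Haar distributed, fix a unit vector $z\in\bbC^k$, and set
\[
\gamma=1-\sqrt{5/\kappa},\qquad \lambda^2=\tfrac34(1-\gamma^2),\qquad \sigma=\kappa^{-q}.
\]
To generate a sample, draw independent standard complex Gaussian vectors $g,\xi\in\bbC^k$ and put
\begin{equation}\label{eq:instance}
v=U^*g+\sigma\xi,\quad a=\frac{g-\gamma v}{\sqrt5},\quad y=\frac{\lambda\re(g^*z)}{\sqrt5}.
\end{equation}
Given $U$, the pair $(a,y)$ is centered and jointly Gaussian, so its regression residual is Gaussian and independent of $a$. Moreover,
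\[
2f(w)=\tfrac1{10}\big(\|(I-\gamma U)w-\lambda z\|^2+\gamma^2\sigma^2\|w\|^2\big).
\]
We give the learner the rescaled sample $\sqrt2\,(a,y)$. Its feature covariance is
\[
\Sigma=\tfrac15\big((I-\gamma U)^*(I-\gamma U)+\gamma^2\sigma^2I\big),
\]
which lies between $\kappa^{-1}I$ and $I$. Define
\begin{equation}\label{eq:series}
w^\circ=\lambda(I-\gamma U)^{-1}z=\lambda\sum_{L\ge0}\gamma^LU^Lz .
\end{equation}
The normal equations give $w^\star=(I-\frac15\gamma^2\sigma^2\Sigma^{-1})w^\circ$. Thus, if $\|w^\circ\|\le1$, then
\begin{equation}\label{eq:valid}
\|w^\star\|\le1,\qquad \|w^\star-w^\circ\|\le1/\kappa,\qquad \nu\le\sigma,
\end{equation}
where the last bound follows by evaluating the mean squared residual at $w^\circ$. In that case Assumption~\ref{as:data} holds. The core of the paper is the following estimate, in which the expectation includes $U$.

\begin{lemma}\label{lem:corr}
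Suppose that~\eqref{eq:regime} holds for suitable $C$ and $\kappa_0$. Consider a federated protocol of size $s$ with $n\le\kappa^q$, $R\le\kappa^{1/2-\delta}$, and $\|\hat w\|\le1$. For every integer $L$ with $\kappa^{1/2-\delta/2}\le L\le\kappa$,
\[
\big|\E\,\hat w^*U^Lz\big|\le\kappa^{-2}.
\]
\end{lemma}

Fix such an $L$. We condition on the random string, and assume that each client receives exactly $m$ samples. Collect the vectors $g$ and $v$ of client $i$ in $k\times m$ matrices $G_i$ and $V_i$. We split the noise into $L$ independent parts, one for each factor of $U^L$:
\begin{equation}\label{eq:split}
V_i=U^*G_i+\frac{\sigma}{\sqrt L}\sum_{t=1}^LZ_{i,t},
\end{equation}
where the $Z_{i,t}$ are independent standard complex Gaussian matrices. By (F2), except with probability $ne^{-k/5}$, every $G_i$ has rank $m$ and norm at most $2\sqrt k$. Until the end of the proof of Lemma~\ref{lem:corr}, we condition on such $G_1,\dots,G_n$. Then $\hat w$ is a function of $V_1,\dots,V_n$. Let $\Pi_i$ be the orthogonal projection onto the range of $G_i$. Since~\eqref{eq:regime} implies $k\ge\kappa^{C/2}/3$, we may assume that
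\begin{equation}\label{eq:large}
L+1\le k,\qquad 2ne^{-k/50}\le2^{-L}.
\end{equation}

\noindent\textbf{$\diamond$ Diagrams and Probes}: Define the \emph{noise letters}
\[
W_{i,t}=k^{-1}G_iZ_{i,t}^*U^*,\qquad W'_{i,t}=k^{-1}Z_{i,t}G_i^* ,
\]
and call client $i$ their \emph{owner}. By (F2), their operator norms have $L^p$ norm at most $c$ for $p\le k$.

A \emph{diagram} is a finite collection of \emph{letters}, joined by \emph{wires} into disjoint directed cycles. Exactly one letter is the output letter $z\hat w^*$. Every other letter is $U$ or a noise letter. Each wire carries a deterministic matrix of norm at most one. Suppose a cycle visits the letters $X_1,\dots,X_p$ in this order, and the wire leaving $X_j$ carries $C_j$. Its value is $\tr(C_pX_p\cdots C_1X_1)$. The value of a diagram $\cD$, also denoted by $\cD$, is the product of the values of its cycles.

The initial diagram is a single cycle with the output letter and $L$ copies of $U$, and all its wires carry $I$. Its value is $\hat w^*U^Lz$. For $t\in[L]$, wire $t$ is the wire that leaves the $t$-th copy of $U$ applied to $z$. We write $\cD[X]$ for the result of inserting the matrix $X$ on wire $t$. A \emph{swap} cuts two wires and exchanges their continuations, possibly inserting projections at the two joints. It changes the number of cycles by one.

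\begin{lemma}\label{lem:expand}
Suppose that wire $t$ of $\cD$ carries $I$, leaves a letter $U$, and enters a letter $U$ or the output letter. Suppose also that no noise letter of $\cD$ has index $t$. Let $P$ be a deterministic orthogonal projection of rank $k'\ge1$. Then
\begin{align}
\E\cD[P]={}&\frac{k\sqrt L}{\sigma k'}\sum_{i=1}^n\E\big(\cD[PW_{i,t}P]-\cD[PUW'_{i,t}P]\big)\nonumber\\
&+\frac1{k'}\sum_{\cD'}\pm\,\E\cD' .\label{eq:expand}
\end{align}
The last sum has one term for each letter of the form $U$ or $W_{i,t'}$, other than the letter that wire $t$ leaves. Each $\cD'$ arises from a swap of wire $t$ with a different wire.
\end{lemma}

\begin{proof}
Use $U$, $(V_i)_i$, and $(Z_{i,t'})_{i,\,t'\ne t}$ as coordinates, so that $Z_{i,t}$ is determined by~\eqref{eq:split}. The joint density depends on $U$ only through the factor $\exp(-\sum_i\|Z_{i,t}\|_F^2)$. For an anti-Hermitian matrix $X$, let $\partial_X$ be the derivative along $U\mapsto e^{\theta X}U$ with the other coordinates fixed. Then $\partial_X\hat w=0$ and
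\begin{gather*}
\partial_XU=XU,\qquad \partial_XU^*=-U^*X,\\
\partial_XZ_{i,t}=\sigma^{-1}\sqrt L\;U^*XG_i .
\end{gather*}
Let $\varphi=\cD[Y]$ for a fixed matrix $Y$. In these coordinates $\varphi$ is a polynomial in $U$ and $U^*$, so no regularity of the protocol is needed. Invariance of the Haar measure gives
\begin{equation}\label{eq:stein}
\E\,\partial_X\varphi=\E\big[\varphi\tr(X\Omega)\big],
\end{equation}
where $\Omega=\sigma^{-1}k\sqrt L\sum_i(W_{i,t}-UW'_{i,t})$. With the above rules for $\partial_XU$ and $\partial_XU^*$, both sides are complex linear in $X$. Hence~\eqref{eq:stein} holds for every complex matrix $X$.

Let $(e_\alpha)$ be an orthonormal basis of the range of $P$. Take $X=e_\alpha e_\beta^*$ and $Y=e_\beta e_\alpha^*$, and sum over $\alpha,\beta$. The right side becomes $\E\cD[P\Omega P]$. On the left, differentiating the letter that wire $t$ leaves gives $k'\,\E\cD[P]$. Differentiating another $U$ inserts $X$ on its outgoing wire, and differentiating a letter $W_{i,t'}$ inserts $-X$ on its incoming wire. By hypothesis, neither wire is wire $t$. Finally,
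\[
\sum_{\alpha,\beta}(e_\beta e_\alpha^*x)\otimes(e_\alpha e_\beta^*x')=Px'\otimes Px ,
\]
so each such term is a swap.
\end{proof}

We use Lemma~\ref{lem:expand} in two ways. A \emph{plain probe} of wire $t$ applies it with $P=I$. An \emph{$i$-probe} writes $\cD=\cD[\Pi_i]+\cD[I-\Pi_i]$ and applies it to the second term. The resulting terms are the \emph{outcomes} of the probe. The outcome $\cD[\Pi_i]$ is \emph{free}. All other outcomes are \emph{paid}, and each adds one noise letter or makes one swap. Since $(I-\Pi_i)G_i=0$, an $i$-probe never adds a letter owned by $i$.

\emph{Position} $t$ consists of wire $t$ and everything that is later inserted on it. A position is \emph{damaged} once a swap has cut it, so each swap damages at most two new positions. We probe each position at most once and skip damaged positions. This guarantees the hypotheses of Lemma~\ref{lem:expand}.

\noindent\textbf{$\diamond$ Bounding a Diagram}: Call a set $\cA$ of clients \emph{initial} if $i\in\cA$ and $r_{i'}<r_i$ imply $i'\in\cA$. An \emph{inversion} for $\cA$ is a pair of positions $t<t'$ such that
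\begin{itemize}
\item $t$ carries a noise letter whose owner is outside $\cA$;
\item $t'$ carries a noise letter whose owner is in $\cA$;
\item no position strictly between them carries a noise letter, and no position in $[t,t']$ is damaged.
\end{itemize}
Distinct inversions for the same $\cA$ have no position in common. A \emph{flat step} is a pair of undamaged positions $t,t+1$ at which the same free outcome $\Pi_i$ occurred.

\begin{lemma}\label{lem:diagram}
Let $\cD$ arise from the initial diagram through $Q\ge1$ paid outcomes, of which $S$ are swaps, and any number of free outcomes. If $\cD$ has $F$ flat steps and $J$ inversions for some initial set $\cA$, then
\[
k^{-S}|\E\cD|\le(cL^{3/2})^{Q}\min\Big\{2^{-F},\ k^{-S},\ \Big(\frac{s}{k^2}\Big)^{J/2}\Big\}.
\]
\end{lemma}

\begin{proof}
Besides the cycle through the output letter, $\cD$ has at most $S$ cycles. Its noise letters have distinct indices $t$, so their Gaussian matrices are independent of each other and of $U$.

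\emph{Flat steps.} The output cycle is bounded by the product of the norms of its factors. Every other cycle is bounded by $k$ times that product. Since $\Pi_i^2=\Pi_i$, each flat step supplies its own factor $\Pi_iU\Pi_i$. By (F3) and~\eqref{eq:large},
\[
\E|\cD|\le k^Sc^Q\,\E\max_i\|\Pi_iU\Pi_i\|^F\le2k^Sc^Q2^{-F}.
\]

\emph{Swaps.} Put $p=S+1\le L+1$, and consider a cycle without the output letter. Suppose first that it contains a noise letter. Given all the other random matrices, its value is a Gaussian linear form in the matrix $Z_{i,t}$ of that letter, or in its adjoint. The standard deviation is at most $\|G_i\|_F/k\le2$ times the product of the norms of the other letters. Its $L^p$ norm is therefore at most $c^j\sqrt p$, where $j$ is the number of its noise letters.

Otherwise, the value is $\tr(C_jU\cdots C_1U)$ with $1\le j\le2L$. This has mean zero, because $U$ and $e^{\mathrm i\theta}U$ have the same law, and it is $j\sqrt k$-Lipschitz. By (F1), its $L^p$ norm is at most $cL\sqrt p$. The output cycle has $L^p$ norm at most $c^j$ if it contains $j$ noise letters. H\"older's inequality now gives $\E|\cD|\le(cL^{3/2})^Q$.

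\emph{Inversions.} We may assume $J\ge1$. Let $A_1,\dots,A_J$ be the Gaussian matrices in the second letters of the inversions, and let $B_1,\dots,B_J$ be those in the first letters. Where a letter contains $Z_{i,t}^*$, we take this adjoint as the variable. Condition on $U$ and on all the other $Z_{i,t}$.

Since $\cA$ is initial, the list $M$ of messages sent by $\cA$ is a function of $A=(A_j)_j$ with at most $2^s$ values. Also, $\hat w$ is a function of $M$ and $B=(B_j)_j$. We can write
\[
\cD=\hat w^*\,\Psi(A_1\otimes\cdots\otimes A_J;B),
\]
where the vector $\Psi\in\bbC^k$ is linear in its first argument and in each $B_j$. Let $\Theta_M=\E[A_1\otimes\cdots\otimes A_J\mid M]$. As $B$ is independent of $A$,
\begin{equation}\label{eq:oneway}
|\E\cD|^2=|\E\,\hat w^*\Psi(\Theta_M;B)|^2\le\E\|\Psi(\Theta_M;B)\|^2 .
\end{equation}

The two letters of an inversion are joined by an uncut path. Hence the $B$ and $A$ variables alternate along every cycle. If the output cycle contains variables, then the first one after $z$ is a $B$ and the last one is an $A$. Consequently, the $2J+1$ indices of $\Theta_M\otimes z$ are matched one to one, through fixed matrices, with the $2J$ indices of the $B_j$ and the index of $\Psi$.

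The array of coefficients of $\Psi(\Theta_M;\cdot)$ is thus obtained by applying a Kronecker product of these matrices, or their transposes, to $\Theta_M\otimes z$, and multiplying by the traces of the remaining cycles. The monomials in the entries of $B$ that occur are orthonormal. Each of the $2J$ selected letters contributes a factor $\|G_i\|/k\le2/\sqrt k$. If $\Lambda$ is the product of the norms of the other noise letters, we obtain
\begin{equation}\label{eq:kron}
\E_B\|\Psi(\Theta_M;B)\|^2\le\big(k^S(4/k)^J\Lambda\big)^2\|\Theta_M\|_F^2 .
\end{equation}

It remains to bound $\Theta_M$. Let $\psi=\langle\Theta,A_1\otimes\cdots\otimes A_J\rangle$ for a fixed unit tensor $\Theta$. We claim that $\E|\psi|^{2s}\le(s!)^J$. Indeed, if $\psi_\alpha$ are the coefficients of the entries of $A_J$ in $\psi$, Minkowski's inequality gives
\[
\E|\psi|^{2s}=s!\,\E\Big(\sum_\alpha|\psi_\alpha|^2\Big)^{s}\le s!\Big(\sum_\alpha\|\psi_\alpha\|_{L^{2s}}^2\Big)^{s},
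\]
and the claim follows by induction on $J$. For each value $\mu$ of $M$, let $\psi^\mu$ correspond to a unit tensor in the direction of $\Theta_\mu$. Then $\|\Theta_M\|_F=\E[\psi^M\mid M]$, and so
\begin{equation}\label{eq:level}
\E\|\Theta_M\|_F^2\le\E\max_\mu|\psi^\mu|^2\le\big(2^s(s!)^J\big)^{1/s}\le2s^J .
\end{equation}
Combine~\eqref{eq:oneway}--\eqref{eq:level} and remove the conditioning. Since $\E\Lambda\le c^Q$ and $2J\le Q$, we get $|\E\cD|\le k^Sc^Q(s/k^2)^{J/2}$.
\end{proof}

\noindent\textbf{$\diamond$ Choosing the Probes}: Set
\[
b=\lceil5^{1/\delta}\rceil,\qquad h=5b,\qquad H=\lceil\log_bR\rceil .
\]

\begin{lemma}\label{lem:strategy}
Let $\ell\ge3$ be an integer with $L>\ell h^H$. There is an adaptive choice of probes that, for every sequence of outcomes, stops at a diagram with $Q\ge1$ and
\begin{equation}\label{eq:win}
S\ge\frac{Q}{4h^2},\quad\text{or}\quad J\ge\frac{Q}{4h^2},\quad\text{or}\quad F\ge\frac{(\ell-2)Q}{8h}.
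\end{equation}
Here $J$ counts the inversions for a single initial set.
\end{lemma}

\begin{proof}
The \emph{round} of a position with a noise letter is the round of its owner. At the start of stage $j\in\{0,\dots,H\}$ we maintain a \emph{window} of $b^{H-j}$ consecutive integers and $2^j$ \emph{segments} of positions. The segments have disjoint interiors and length $\ell h^{H-j}$. Their interiors have not been probed, and their endpoints carry noise letters whose rounds lie in the window.

To begin, make plain probes at positions $1$ and $1+\ell h^H$. If a swap occurs, stop, as~\eqref{eq:win} holds. Otherwise, start stage $0$ with the window $[b^H]$.

Stage $j$ will add at most $h-1$ paid outcomes per segment. At its end, therefore,
\begin{equation}\label{eq:cost}
Q\le2+(h-1)(2^{j+1}-1)\le h\,2^{j+1}.
\end{equation}
Call a segment damaged if it contains a damaged position. There are at most $4S$ such segments. If at least a quarter of the segments are damaged at the end of a stage, then $S\ge2^j/16\ge Q/(32h)\ge Q/(4h^2)$, and we stop. Assume below that this does not happen.

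\emph{Stage $j<H$.} Divide each segment into $h$ equal pieces and make plain probes at the $h-1$ division points. In an undamaged segment, every one of these points receives a noise letter. Divide the window into $b$ equal parts. There are $b+1$ thresholds that separate these parts from one another and from the outside of the window. Each threshold defines the initial set of all clients whose round lies below it.

Call an undamaged segment \emph{reversed} if the endpoints of one of its pieces form an inversion for one of these sets. If at least a quarter of the segments are reversed, then a single set has
\[
J\ge\frac{2^j}{4(b+1)}\ge\frac{Q}{4h^2}
\]
inversions, and we stop.

Otherwise, at least half of the segments are undamaged and not reversed. Along such a segment, the rounds never cross a threshold downward. They start and end in the window, so they remain in it and change parts at most $b-1$ times. At least $4b$ pieces of the segment thus have both endpoints in a common part. There are at least $2^{j-1}\cdot4b$ such pieces in total, so one part receives $2^{j+1}$ of them. This part and these pieces are the window and the segments of stage $j+1$.

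\emph{Stage $H$.} The window is now a single round $\rho$. In each segment, let $i$ be the owner at the left endpoint. Make $i$-probes at the interior positions from left to right, until a paid outcome, a damaged position, or the right endpoint is reached.

Call an undamaged segment \emph{flat} if all its outcomes were free. It then contains $\ell-2$ flat steps. If at least a quarter of the segments are flat, then $F\ge(\ell-2)2^H/4$, and~\eqref{eq:win} follows from~\eqref{eq:cost}.

Otherwise, at least half of the segments are undamaged and have exactly one interior noise letter, with an owner $i'\ne i$. Form a random initial set $\cA$ from all clients of rounds before $\rho$ and from each client of round $\rho$ independently with probability $1/2$. If $r_{i'}\le\rho$, the left endpoint and the interior letter form an inversion with probability at least $1/4$. If $r_{i'}>\rho$, the interior letter and the right endpoint form an inversion with probability $1/2$. Hence some $\cA$ has $J\ge2^H/8\ge Q/(4h^2)$.
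\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
Set
\[
p=2q+7,\quad \ell=2+\lceil8hp\log_2\kappa\rceil,\quad C=8h^2p+1 .
\]
Since $5\le b^\delta$, we have
\[
h^H\le(bR)^{1+\delta}\le b^2\kappa^{1/2-\delta/2-\delta^2}.
\]
Thus $L>\ell h^H$ for large $\kappa$. Expanding $\E\,\hat w^*U^Lz$ according to Lemma~\ref{lem:strategy} expresses it exactly as a finite weighted sum of expected values of terminal diagrams.

A terminal diagram is determined by the list of its paid outcomes and their positions. Every diagram has at most $2L$ letters of the form $U$ or $W_{i,t}$. Hence there are at most $(2L(n+L))^Q$ terminal diagrams with $Q$ paid outcomes. Since $k'\ge k/2$ in~\eqref{eq:expand}, the weight of each is at most $(2\sqrt L/\sigma)^Qk^{-S}$ in absolute value.

For large $\kappa$, condition~\eqref{eq:regime} gives $k\ge\kappa^{4h^2p}$ and $s/k^2\le\kappa^{-8h^2p}$. By~\eqref{eq:win}, the minimum in Lemma~\ref{lem:diagram} is then at most $\kappa^{-pQ}$. Using $L\le\kappa$ and $n,\sigma^{-1}\le\kappa^q$, we find
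\begin{align*}
|\E\,\hat w^*U^Lz|&\le\sum_{Q\ge1}\big(4cL^3(n+L)\sigma^{-1}\kappa^{-p}\big)^Q\\
&\le\sum_{Q\ge1}\kappa^{-3Q}\le2\kappa^{-3}
\end{align*}
for large $\kappa$. Removing the conditioning on the $G_i$ adds at most $ne^{-k/5}\le2^{-L}$, which proves the lemma.
\end{proof}

\noindent\textbf{$\diamond$ Proofs of the Main Results}:

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Suppose that a successful protocol has $R\le\kappa^{1/2-\delta}$. Projecting its output onto the unit ball of $\bbC^k$ does not increase its error on our instances with $\|w^\circ\|\le1$, so we assume $\|\hat w\|\le1$. Below, $o(1)$ refers to $\kappa\to\infty$, uniformly under~\eqref{eq:regime}.

By phase invariance, $\E(U^Lz)^*U^{L'}z=0$ for $L\ne L'$. In particular, $\E\|w^\circ\|^2=3/4$. We also have $\|w^\circ\|\le\sqrt\kappa$, and $w^\circ$ is a $\kappa$-Lipschitz function of $U$. By (F1),
\[
\Pr[\|w^\circ\|>1]\le e^{-k/(768\kappa^3)} .
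\]
Together with~\eqref{eq:success} and~\eqref{eq:valid}, this gives
\begin{equation}\label{eq:small}
\E\|\hat w-w^\circ\|^2\le\tfrac12+o(1).
\end{equation}

Now split the series~\eqref{eq:series} at $L_0=\kappa^{1/2-\delta/2}$ and at $\kappa$. Apply the Cauchy--Schwarz inequality and orthogonality to the first part, Lemma~\ref{lem:corr} to the second, and the triangle inequality to the third. Since $\lambda^2=\cO(\kappa^{-1/2})$,
\[
|\E\,\hat w^*w^\circ|\le\lambda\sqrt{L_0+1}+\frac1\kappa+\frac{\gamma^\kappa}{1-\gamma}=o(1).
\]
Therefore $\E\|\hat w-w^\circ\|^2\ge3/4-o(1)$, which contradicts~\eqref{eq:small} for large $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Suppose that $N<d\kappa^{1/2-\delta}$. Cut the stream into blocks of at most $m$ samples, and give each block its own client and its own round. Each client resumes the algorithm from the previous message and uploads the new memory state. For large $\kappa$, this protocol has $n=R=\lceil N/m\rceil\le\kappa^{1/2-\delta/2}$ and size at most $\kappa s$. It contradicts Theorem~\ref{thm:rounds} for $(\delta/2,q)$, once the constant $C$ of that theorem is increased by one.
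\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:buffer}]
Suppose that $T\le(\tau+1)\lfloor\kappa^{1/2-\delta}\rfloor$. Group the buffers into rounds of $\tau+1$ consecutive buffers. Every client then depends only on earlier rounds. Within each buffer, merge clients as long as two of them hold at most $m/2$ samples each. Let each merged client upload the sum of the messages of its members. These partial sums determine the buffer sums.

For large $\kappa$, the new protocol has $n\le T+2d\kappa^q/m\le\kappa^{q+1}$ clients and size at most $\kappa^{q+1}s$. It is successful on the smaller class of instances with $\nu\le\kappa^{-q-1}$. This contradicts Theorem~\ref{thm:rounds} for $(\delta,q+1)$, once its constant $C$ is increased by $q+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By the formula for the mean of an inverse Wishart matrix, least squares on $2d+1$ samples has error $\nu^2\tr(\Sigma^{-1})/d\le1/\kappa$.

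For accelerated SGD, we use the potential of~\cite{jain}. Write $\|u\|_*^2=u^\top\Sigma^{-1}u$. Let $\hat g$ be the gradient of the loss at $x$ on a batch of $j\in\{1,m\}$ samples, and let $g=\Sigma(x-w^\star)$ be its mean. The Gaussian fourth moment formula gives
\[
\E\|\hat g\|_*^2=\rho\|g\|_*^2+d\nu^2/j,\qquad \rho=1+(d+1)/j .
\]
Set $\theta=1/(\rho\sqrt\kappa)$, start from $w=u=0$, and iterate
\begin{gather*}
x=\frac{w+\theta u}{1+\theta},\qquad w^+=x-\hat g/\rho,\\
u^+=(1-\theta)u+\theta x-\kappa\theta\hat g .
\end{gather*}
In the geometry of $\|\cdot\|_*$, the function $\phi(w)=\frac12\|w-w^\star\|^2$ is $1$-smooth and $\kappa^{-1}$-strongly convex, and its gradient at $x$ is $g$. Put $\chi(u)=\|u-w^\star\|_*^2/(2\kappa)$. Smoothness gives
\[
\E\phi(w^+)\le\phi(x)-\frac{\|g\|_*^2}{\rho}+\frac{\E\|\hat g\|_*^2}{2\rho^2}.
\]
Using $\theta(u-x)=x-w$ and the convexity of $\chi$, we also get
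\begin{align*}
\E\chi(u^+)\le{}&(1-\theta)\chi(u)+\theta\chi(x)+\frac{\E\|\hat g\|_*^2}{2\rho^2}\\
&+(1-\theta)\langle g,w-x\rangle_*+\theta\langle g,w^\star-x\rangle_* .
\end{align*}
By strong convexity, the last line is at most $(1-\theta)\phi(w)-\phi(x)-\theta\chi(x)$. Hence $\Phi=\phi(w)+\chi(u)$ satisfies
\[
\E\Phi^+\le(1-\theta)\Phi+d\nu^2/(j\rho^2).
\]
Initially $\Phi\le1$, so $\E\Phi\le e^{-\theta t}+\sqrt\kappa\,\nu^2$ after $t$ steps. We take $t=\lceil3/\theta\rceil$. This is $\cO(d\sqrt\kappa)$ for $j=1$ and $\cO(\sqrt\kappa)$ for $j=m$.

Finally, round the coordinates of $w$ and $u$ after each step, without bias, to multiples of $(d\kappa)^{-2}$. This adds at most $d(d\kappa)^{-4}$ to $\E\Phi$ per step. Output zero if $\|w\|$ or $\|u\|$ ever exceeds $(d\kappa)^2$. By Markov's inequality, this has probability $\cO(t\kappa(d\kappa)^{-4})$. The total error is at most $2e^{-3}+o(1)<1/2$, and the pair $(w,u)$ is stored or uploaded in $\cO(d\log(d\kappa))$ bits.
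\end{proof}

\section{Conclusion}\label{sec:conclusion}

We showed that the dependence of federated and streaming methods on the condition number is forced by their limited memory and message size. For Gaussian regression with polynomially small noise and a budget of $d^2/\mathrm{poly}(\kappa)$ bits, no algorithm improves on accelerated SGD by more than an arbitrarily small power of $\kappa$, in samples or in rounds. Under buffered aggregation, the required number of server updates grows linearly with the staleness. Our argument uses label noise and fresh samples in an essential way, so exact labels and clients that reuse their data remain open. It would also be of interest to remove the loss $\kappa^\delta$, to obtain a further factor $\log(1/\epsilon)$, and to treat memory that is a constant fraction of $d^2$.

\end{document}
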